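\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.55cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Lh}{\mathcal{L}_{\mathrm{ham}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\trel}{t_{\mathrm{rel}}}

\title{Sharp Fractional Decay Rates for\\ Hessian-free High-resolution Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

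\begin{document}
\maketitle

\begin{abstract}
Hessian-free high-resolution (HFHR) dynamics is Langevin dynamics with
friction $\gamma$ and an extra position diffusion of strength $\alpha$.
Lv, Wang, Wang and Zhu proved an $L^2$ decay rate in which the two
mechanisms add, assuming that the Hessian of the potential grows at most
linearly in the gradient. We find the law that replaces it at quadratic
growth. Suppose that a Poincar\'e inequality holds and that, up to
lower-order terms, $\nabla^2U\succeq-\theta|\nabla U|^2\Id$ and
$\Delta U\leq\frac\delta2|\nabla U|^2$ with $\delta<2$. Put
$\beta=1-(2-\delta)/(4\theta)$. For $\alpha\leq\gamma\leq1$ we prove a
rate of order $\alpha^\beta\gamma^{1-\beta}$ when $\beta>0$, and of order
$\gamma/(1+\log(\gamma/\alpha))^2$ when $\beta=0$. The rate previously
available for these potentials is of order $\alpha$. For each
$\beta\in[0,1)$ we then construct one smooth potential on $\R^4$ for which
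our bound is attained up to constants, simultaneously for all
$0<\alpha\leq\gamma$. For $\delta=0$ and every $\theta\geq1/2$, it is
attained on $\R^3$ up to a logarithm. On the four-dimensional examples the
optimal friction diverges as $\alpha\to0$, and for $\beta>0$ the optimally
tuned rate is of order $\alpha^{\beta/(2-\beta)}$.
\end{abstract}

\paragraph{Keywords.}
Hessian-free high-resolution; hypocoercivity; unbounded Hessian; weighted
Poincar\'e inequality; relaxation time; lower bound.

\section{Introduction}

Let $\mu(\dd q)\propto e^{-U(q)}\,\dd q$ be a probability measure on $\R^d$
from which one wants to sample. The \emph{Hessian-free high-resolution}
(HFHR) dynamics of Li, Zha and Tao \cite{LZT} is
\begin{equation}\label{eq:SDE}
\begin{cases}
\dd q_t=(p_t-\alpha\nabla U(q_t))\,\dd t+\sqrt{2\alpha}\,\dd W^q_t,\\
\dd p_t=(-\nabla U(q_t)-\gamma p_t)\,\dd t+\sqrt{2\gamma}\,\dd W^p_t,
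\end{cases}
\end{equation}
with independent Brownian motions $W^q,W^p$. It preserves
$\pi=\mu\otimes\kappa$, where $\kappa$ is the standard Gaussian measure.
Setting $\alpha=0$ gives \emph{underdamped Langevin dynamics} (ULD).

A Poincar\'e inequality for $\mu$ with constant $m$ gives \eqref{eq:SDE} the
$L^2(\pi)$ decay rate $\min\{\alpha m,\gamma\}$, which makes no use of the
Hamiltonian transport. Lv, Wang, Wang and Zhu \cite[Theorem~3.1]{LWWZ}
improved it to a universal multiple of
\begin{equation}\label{eq:source}
\min\Big\{\gamma,\ \alpha m+\frac{m\gamma}{(\sqrt m+R+\gamma)^2}\Big\},
\end{equation}
where the curvature scale $R$ depends only on $U$. Their theorem allows an
unbounded Hessian, and the rate stays positive as $\alpha\to0$. It assumes a
compact Sobolev embedding, a Laplacian bound
$\Delta U\leq Md+\frac\delta2|\nabla U|^2$ with $\delta<1$, and the linear
growth condition
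\begin{equation}\label{eq:linear}
|\nabla^2U|_{\mathrm F}\leq M(d+|\nabla U|^2)^{1/2}.
\end{equation}
We ask how much the transport still contributes when the Hessian is as large
as $|\nabla U|^2$. This is the scale-invariant growth, since the ratio of the
two quantities is unchanged by dilations of $\R^d$.

For ULD, conditions of the form \eqref{eq:linear} appear in
\cite{Villani,DMS,CLW}, and a constant lower Hessian bound is used in
\cite{FLL}. Quadratic growth was introduced to treat singular interactions
\cite{HM,BGH}. The closest $L^2$ result is that of Camrud, Herzog, Stoltz and
Gordina \cite[Theorem~1]{CHSG}. They obtain a rate of order
$\min\{\gamma,\gamma^{-1}\}$ for confining potentials with
$|\nabla^2U|\leq\theta|\nabla U|^2+C_\theta$ for every $\theta>0$; see
\cite{CGP} for a recent extension. These arguments need a small
coefficient $\theta$.

For $\alpha>0$, the relaxation bound of Eberle and L\"orler
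\cite[Theorem~27]{EL} and the coupling estimates of \cite{WWZ} require a
bounded Hessian. To our knowledge, no rate better than
$\min\{\alpha m,\gamma\}$ was available when the quadratic coefficient is
not small.

We show that in this regime \eqref{eq:source} keeps its form, but $R$ becomes
a function of $\gamma/\alpha$. The resulting fractional powers of a small
diffusivity resemble enhanced dissipation in fluid flows \cite{CKRZ,Wei}.

\paragraph{Contributions.}
\begin{itemize}
\item Under quadratic growth with exponent $\beta$, defined in
\eqref{eq:beta}, Theorem~\ref{thm:rate} gives a rate of order
\[
\alpha+\frac{\gamma}{(R+\gamma)^2},\qquad
R=\begin{cases}(\gamma/\alpha)^{\beta/2},&\beta>0,\\
1+\log(\gamma/\alpha),&\beta=0,\end{cases}
\]
for all $0<\alpha\leq\gamma$. Since $\beta<1$, the gain over the rate
$\alpha m$ is a power of $\alpha$, however large $\theta$ is. No compact
embedding is needed.
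\item Theorem~\ref{thm:example} gives matching examples. When
$\delta/(2\theta)$ is a positive integer, a single potential attains the
bound for all $0<\alpha\leq\gamma$. These examples realize every
$\beta\in[0,1)$. When $\delta=0$ the exponent $\beta$ is also optimal.
\item Corollary~\ref{cor:friction} optimizes the friction on the examples
with $\delta>0$. Tuning improves the exponent from $\beta$ to
$\beta/(2-\beta)$, and no further.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:setup} fixes notation and hypotheses.
Section~\ref{sec:main} states both theorems and proves the decay estimate.
Section~\ref{sec:lower} proves the lower bounds and treats the choice of
friction, and Section~\ref{sec:end} lists what remains open.
Appendix~\ref{app:PI} proves a weighted Poincar\'e inequality, and
Appendix~\ref{app:U} constructs the potentials.

\section{Preliminaries and Assumptions}\label{sec:setup}

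\paragraph{Notation.}
Throughout, $U\in C^2(\R^d)$, $e^{-U}$ is integrable, and
\[
\Theta:=(1+|\nabla U|^2)^{1/2}.
\]
Norms and pairings without a subscript are those of $L^2(\mu)$ or
$L^2(\pi)$, and $\norm\cdot_1$ is the $L^1$ norm. Matrices carry the
Frobenius norm. We write $\nabla^*F=-\nabla\cdot F+\nabla U\cdot F$ and
$\Lh=p\cdot\nabla_q-\nabla U\cdot\nabla_p$. On $H^1(\pi)$ define
\begin{align*}
\mathfrak a(f,g)&:=\alpha\ip{\nabla_qf}{\nabla_qg}+\gamma\ip{\nabla_pf}{\nabla_pg}
-\ip{\nabla_qf}{\nabla_pg}+\ip{\nabla_pf}{\nabla_qg},\\
\cD(f)&:=\alpha\norm{\nabla_qf}^2+\gamma\norm{\nabla_pf}^2
=\operatorname{Re}\mathfrak a(f,f).
\end{align*}
The last two terms of $\mathfrak a(f,g)$ equal $-\ip{\Lh f}{g}$ whenever
$\Lh f\in L^2(\pi)$.

For $\alpha>0$ this form generates the HFHR semigroup
$S_t=S_t^{\alpha,\gamma}$, with generator $\mathcal L$. It is a Markov
contraction semigroup preserving $\pi$ \cite[Proposition~3.10]{LWWZ}. It is
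holomorphic, because the form is continuous and is coercive after a shift.
As $\alpha\to0$, $S_t^{\alpha,\gamma}f$ converges weakly to the ULD
semigroup $S_t^{0,\gamma}f$ \cite[proof of Proposition~3.13]{LWWZ}. Neither
construction uses a growth condition on $U$. Let $\norm{S_t}_0$ be the
operator norm on the centered functions $L_0^2(\pi)$. As in \cite{EL}, the
relaxation time is
\[
\trel(\alpha,\gamma):=\inf\{t\geq0:\norm{S_t^{\alpha,\gamma}}_0\leq e^{-1}\}.
\]

\begin{assumption}[Position Poincar\'e inequality]\label{ass:PI}
For some $m>0$, all $g\in H^1(\mu)$ satisfy
$m\Var_\mu(g)\leq\norm{\nabla g}^2$.
\end{assumption}

\begin{assumption}[Quadratic growth]\label{ass:Q}
For some $\theta>0$, $\delta\in[0,2)$ and $M\geq1$,
\[
\nabla^2U\succeq-\big(\theta|\nabla U|^2+M\Theta^{3/2}\big)\Id,
\qquad
\Delta U\leq\tfrac\delta2|\nabla U|^2+M\Theta^{3/2}
\qquad\text{on }\R^d.
\]
\end{assumption}

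Unless stated otherwise, $c,C>0$ depend only on $d,m,M,\theta,\delta$. The
rate is governed by the exponent
\begin{equation}\label{eq:beta}
\beta:=1-\frac{2-\delta}{4\theta}<1.
\end{equation}
For $0<\alpha\leq\gamma$ we set
\begin{equation}\label{eq:R}
R:=\begin{cases}1,&\beta<0,\\ 1+\log(\gamma/\alpha),&\beta=0,\\
(\gamma/\alpha)^{\beta/2},&\beta>0,\end{cases}
\qquad
\nu_\beta(\alpha,\gamma):=\alpha+\frac{\gamma}{(R+\gamma)^2}.
\end{equation}

\begin{remark}[Comparison with linear growth]
Condition \eqref{eq:linear} implies Assumption~\ref{ass:Q}, with a different
$M$, for $\delta=0$ and every $\theta>0$. The potentials of \cite{LWWZ}
therefore lie in the regime $\beta<0$. Our subject is $\beta\geq0$. We keep
$\beta<0$ in the statements because the same proof covers it.
\end{remark}

\begin{remark}[Two-sided bound]
An upper bound on the trace and a lower bound on the eigenvalues control all
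eigenvalues. Hence there is $L_*=L_*(d,M,\theta)\geq1$ with
\begin{equation}\label{eq:Lip}
|\nabla^2U|\leq L_*\Theta^2,\qquad |\nabla\Theta|\leq L_*\Theta^2.
\end{equation}
In particular $1/\Theta$ is $L_*$-Lipschitz.
\end{remark}

\section{Continuous-Time Analysis}\label{sec:main}

\subsection{Fractional decay rates and their sharpness}

\begin{theorem}[Decay under quadratic growth]\label{thm:rate}
Suppose Assumptions~\ref{ass:PI} and~\ref{ass:Q} hold. There is
$c=c(d,m,M,\theta,\delta)>0$ such that, for all $0<\alpha\leq\gamma$ and
$t\geq0$,
\[
\norm{S_t^{\alpha,\gamma}}_0\leq5\exp\big(-c\,\nu_\beta(\alpha,\gamma)\,t\big).
\]
\end{theorem}

The next theorem shows that the dependence on $\alpha$ and $\gamma$ cannot be
improved. Its constants depend on the potential.

\begin{theorem}[Matching examples]\label{thm:example}
Let $k\geq2$ be an integer, $\theta\geq1/k$ and $\delta=2(k-2)\theta<2$, so
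that $\beta=\frac12(k-1/\theta)\in[0,1)$. For each $d\geq k+1$ there is
$U\in C^\infty(\R^d)$ satisfying Assumptions~\ref{ass:PI} and~\ref{ass:Q}
with these $\theta,\delta$, for which the following hold.
\begin{enumerate}
\item[(i)] If $k\geq3$, then for all $0<\alpha\leq\gamma$ and $t\geq0$,
\[
\frac{c}{\nu_\beta(\alpha,\gamma)}\leq\trel(\alpha,\gamma)
\leq\frac{C}{\nu_\beta(\alpha,\gamma)},
\qquad
\norm{S_t^{\alpha,\gamma}}_0\geq e^{-C\gamma t/R^2}.
\]
\item[(ii)] If $k=2$, then for each $\gamma>0$ and all sufficiently small
$\alpha>0$,
\[
\trel(\alpha,\gamma)\geq c_\gamma
\begin{cases}\big(\alpha\log(1/\alpha)\big)^{-\beta},&\beta>0,\\
\log^2(1/\alpha),&\beta=0.\end{cases}
\]
\item[(iii)] At the endpoint, $\norm{S_t^{0,\gamma}}_0=1$ for all $\gamma>0$
and $t\geq0$.
\end{enumerate}
\end{theorem}

\begin{remark}[A multiplicative law]
Given $\beta\in(0,1)$, take $k=3$ and $\theta=1/(3-2\beta)$. The resulting
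potential on $\R^4$ satisfies
\[
\exp(-C\alpha^\beta\gamma^{1-\beta}t)\leq\norm{S_t^{\alpha,\gamma}}_0
\leq5\exp(-c\,\alpha^\beta\gamma^{1-\beta}t)
\qquad(0<\alpha\leq\gamma\leq1,\ t\geq0).
\]
The rate is a weighted geometric mean of the two diffusion coefficients. The
lower bound holds at all times, so allowing a prefactor that depends on
$\alpha$ and $\gamma$ would not give a better exponent.
\end{remark}

\begin{remark}[Comparison with \cite{LWWZ}]
The examples with $k=2$, and those with $k=3$ and $\theta<1/2$, satisfy the
Poincar\'e inequality and the Laplacian bound of \cite{LWWZ}. The compact
embedding can be restored with uniform constants
(Remark~\ref{rem:compact}). So if only \eqref{eq:linear} is relaxed to
quadratic growth, every exponent $\beta\in[0,1)$ occurs. Unlike the constants
in \eqref{eq:source}, ours are not universal.
\end{remark}

\subsection{Functional framework and the resolvent estimate}

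In the rest of this section Assumptions~\ref{ass:PI} and~\ref{ass:Q} hold
and $0<\alpha\leq\gamma$. Put
\begin{equation}\label{eq:W}
\varepsilon:=\frac\alpha\gamma,\qquad w:=\frac{R^2}{R^2+\Theta^2},
\qquad W:=w+\varepsilon R^2.
\end{equation}
By \eqref{eq:R}, $R\geq1$ and $\varepsilon R^2\leq2$. The weight $w$ will be
paid for by momentum dissipation, and the constant $\varepsilon R^2$ by
position dissipation. The scale $R$ is chosen so that together they suffice.

\begin{proposition}[Weighted Poincar\'e inequality]\label{prop:WPI}
Every $f\in H^1(\mu)$ satisfies $\Var_\mu(f)\leq C\int W|\nabla f|^2\,\dd\mu$.
\end{proposition}

The proof is in Appendix~\ref{app:PI}. We use the inequality to solve a
divergence equation with a flux in two parts, only one of which has to be
differentiable. For domains, the link between weighted Poincar\'e
inequalities and the divergence equation is known; see \cite{DMRT}.

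\begin{lemma}[Two-part divergence test]\label{lem:div}
For each centered $h\in L^2(\mu)$ there are $F_0\in H^1(\mu)^d$ and
$Y\in L^2(\mu)^d$ such that $\ip{g}{h}=\ip{\nabla g}{F_0+Y}$ for all
$g\in H^1(\mu)$, and
\[
\norm{F_0}\leq C\norm h,\qquad
\norm{\nabla F_0}+\norm{\Theta F_0}\leq CR\norm h,\qquad
\norm Y\leq C\sqrt\varepsilon R\norm h.
\]
\end{lemma}

\begin{proof}
We may take $h$ real. Since $\varepsilon R^2\leq W\leq3$, the Lax--Milgram
theorem gives a centered weak solution $u\in H^1(\mu)$ of
$\nabla^*(W\nabla u)=h$. Testing with $u$ and using
Proposition~\ref{prop:WPI} gives $\int W|\nabla u|^2\,\dd\mu\leq C\norm h^2$.
Set $F_0=w\nabla u$ and $Y=\varepsilon R^2\nabla u$. As $w^2\leq w$ and
$\Theta^2w^2\leq R^2w$, all the bounds follow except the one on $\nabla F_0$.

The coefficient $We^{-U}$ is positive and $C^1$, so $u\in H^2_{\rm loc}$. By
\eqref{eq:Lip}, $|\nabla w|\leq2L_*\Theta w$. The identities
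\[
\nabla^*F_0=\frac wWh-\frac{\varepsilon R^2}{W}\nabla w\cdot\nabla u,\qquad
\partial_i(F_0)_j-\partial_j(F_0)_i=\partial_iw\,\partial_ju-\partial_jw\,\partial_iu
\]
therefore give
$|\nabla^*F_0|+|\nabla F_0-\nabla F_0^\top|\leq|h|+C\Theta|F_0|$. For a
compactly supported $H^1$ field $F$, two integrations by parts give
\[
\norm{\nabla F}^2=\norm{\nabla^*F}^2+\tfrac12\norm{\nabla F-\nabla F^\top}^2
-\int F^\top\nabla^2U\,F\,\dd\mu.
\]
Apply this to $\zeta_nF_0$, with cutoffs $\zeta_n\uparrow1$ and
$|\nabla\zeta_n|\leq1/n$. By \eqref{eq:Lip} and Fatou's lemma,
$\norm{\nabla F_0}\leq C(\norm h+\norm{\Theta F_0})\leq CR\norm h$.
\end{proof}

We treat time by its Fourier variable $\xi$. At high frequency, the slowly
varying part of the flux is moved into a scalar test function.

\begin{lemma}[Frequency splitting]\label{lem:split}
Let $h,F_0$ be as in Lemma~\ref{lem:div} and let $\xi\in\R$. There are
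$\phi\in H^1(\mu)$ and $F\in H^1(\mu)^d$ with
$\nabla^*F_0=\xi\phi+\nabla^*F$ and
\[
\norm\phi+\norm F\leq C\norm h,\qquad
\norm{\nabla\phi}+\norm{\nabla F}+|\xi|\norm F\leq CR\norm h.
\]
\end{lemma}

\begin{proof}
If $|\xi|\leq R$, take $\phi=0$ and $F=F_0$. Suppose $|\xi|>R$, and write
$N=\norm{\nabla F_0}+\norm{\Theta F_0}$. Let $\zeta$ equal $1$ on $[0,1]$,
equal $0$ on $[2,\infty)$, and be affine in between. The field
$F_1=\zeta(\Theta/|\xi|)F_0$ is supported in $\Omega=\{\Theta\leq2|\xi|\}$,
and \eqref{eq:Lip} gives
\[
\norm{\nabla F_1}+\norm{\Theta F_1}+|\xi|\norm{F_0-F_1}\leq CN.
\]
Let $\ell=1/(4L_*|\xi|)$. Since $1/\Theta$ is $L_*$-Lipschitz,
$\Theta\leq4|\xi|$ within distance $\ell$ of $\Omega$. Hence
$|U(q+v)-U(q)|\leq1$ for $q\in\Omega$ and $|v|\leq\ell$. Translation by such
a $v$ thus multiplies the $L^2(\mu)$ norm of a function supported in $\Omega$
by at most $\sqrt e$.

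Let $F_2$ be the convolution of $F_1$ with a standard mollifier of radius
$\ell$. Minkowski's inequality, together with
$F_1(\cdot+v)-F_1=\int_0^1(v\cdot\nabla)F_1(\cdot+tv)\,\dd t$, gives
\[
|\xi|\norm{F_2-F_1}+\norm{\nabla F_2}+|\xi|^{-1}\norm{\nabla^2F_2}\leq CN.
\]
Also $\norm{\Theta F_2}\leq\norm{\Theta F_1}+4|\xi|\norm{F_2-F_1}\leq CN$.
Set $F=F_0-F_2$ and $\phi=\xi^{-1}\nabla^*F_2$. Pointwise,
\[
|\xi\phi|\leq C(|\nabla F_2|+\Theta|F_2|),\qquad
|\xi\nabla\phi|\leq C(|\nabla^2F_2|+\Theta|\nabla F_2|+\Theta^2|F_2|).
\]
Since $\Theta\leq4|\xi|$ on the support of $F_2$, we obtain
$|\xi|(\norm\phi+\norm F)+\norm{\nabla\phi}+\norm{\nabla F}\leq CN$. The claim
follows from $N\leq CR\norm h$ and $|\xi|>R$.
\end{proof}

Next we test the equation against functions that are affine in $p$, as in
\cite{CLW,LWWZ}. Resolvent bounds were used in hypocoercivity in
\cite{BFLS}. Functions in the next statement are complex valued.

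\begin{proposition}[Resolvent estimate]\label{prop:res}
Let $Q=(R+\gamma)^2/\gamma+\alpha R^2$. For every $\xi\in\R$ and every
centered $f\in D(\mathcal L)$,
\[
\norm f\leq CQ\norm{(i\xi-\mathcal L)f}.
\]
\end{proposition}

\begin{proof}
Put $g=(i\xi-\mathcal L)f$, so that
\begin{equation}\label{eq:weak}
i\xi\ip f\Phi+\mathfrak a(f,\Phi)=\ip g\Phi\qquad(\Phi\in H^1(\pi)).
\end{equation}
The choice $\Phi=f$ gives $\cD(f)\leq\norm g\norm f$. The function
$h=\int f\,\dd\kappa$ is centered and lies in $H^1(\mu)$.
Lemmas~\ref{lem:div} and~\ref{lem:split} give
\[
\norm h^2=\xi\ip h\phi+\ip{\nabla h}F+\ip{\nabla h}Y.
\]
Write $J=\alpha\norm{\nabla_qf}+\norm{\nabla_pf}$. Taking $\Phi=\phi$ in
\eqref{eq:weak} yields
\[
|\xi\ip h\phi|\leq\norm g\norm\phi+J\norm{\nabla\phi}.
\]
For $\Phi=p\cdot F$ we have $\nabla_p\Phi=F$, $\norm\Phi=\norm F$,
$\norm{\nabla_q\Phi}=\norm{\nabla F}$ and $\ip f\Phi=\ip{\nabla_pf}F$. Since
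$\ip{\nabla_qf}F=\ip{\nabla h}F$, equation \eqref{eq:weak} yields
\[
|\ip{\nabla h}F|\leq\norm g\norm F+J\norm{\nabla F}
+(|\xi|+\gamma)\norm{\nabla_pf}\norm F.
\]
Finally $|\ip{\nabla h}Y|\leq\norm{\nabla_qf}\norm Y$. Insert the bounds of
the two lemmas, and use the Gaussian Poincar\'e inequality
$\norm{f-h}\leq\norm{\nabla_pf}$. This gives
\[
\norm f\leq C\Big[\norm g+(R+\gamma)\norm{\nabla_pf}
+\big(\alpha+\sqrt{\alpha/\gamma}\big)R\norm{\nabla_qf}\Big]
\leq C\Big[\norm g+\sqrt{Q\norm g\norm f}\Big].
\]
Young's inequality and $Q\geq4$ finish the proof.
\end{proof}

\subsection{Proof of the decay estimate}

We use Wei's form of the Gearhart--Pr\"uss theorem
\cite[Theorem~1.3]{Wei}. Let $\mathcal L$ generate a contraction semigroup on
a complex Hilbert space, and suppose
$\norm{(i\xi-\mathcal L)f}\geq\nu\norm f$ for all $\xi\in\R$ and
$f\in D(\mathcal L)$. Then $\norm{e^{t\mathcal L}}\leq5e^{-\nu t}$. (Wei's
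prefactor is slightly smaller than $5$.)

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Proposition~\ref{prop:res} and Wei's theorem give
$\norm{S_t}_0\leq5e^{-ct/Q}$. The product Poincar\'e inequality gives
$\norm{S_t}_0\leq e^{-\min\{\alpha m,\gamma\}t}\leq e^{-c\alpha t}$
\cite[Lemma~3.17]{LWWZ}. We combine the two as in \cite[Lemma~3.20]{LWWZ}.
Let $a=\gamma/(R+\gamma)^2$, so that $Q=a^{-1}+\alpha R^2$ and $Ra\leq1/4$.
If $\alpha R^2\leq a^{-1}$, then $1/Q\geq a/2$. Otherwise
$\alpha>1/(R^2a)\geq16a$. In either case
$\max\{1/Q,\alpha\}\geq(\alpha+a)/4=\nu_\beta/4$.
\end{proof}

\section{Lower Bounds and Parameter Tuning}\label{sec:lower}

Fix $k,\theta,\delta$ as in Theorem~\ref{thm:example} and put
$\eta=1/\theta$, so that $k-\eta=2\beta$. It suffices to treat $d=k+1$.
Indeed, adding independent Gaussian coordinates preserves both assumptions,
with new $m$ and $M$, and cannot decrease $\norm{S_t}_0$. Write
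$q=(x,z)\in\R^k\times\R$ and $r=|x|$, and let $v\in\R^k$ be the momentum
conjugate to $x$. In this section constants may depend on the potential.

\begin{proposition}[A potential with logarithmic terraces]\label{prop:U}
There is an increasing $G\in C^\infty(0,\infty)$, with $G(r)=\eta\log r$ for
$r\leq1$ and $G'(r)=\eta$ for large $r$, and there is
$U\in C^\infty(\R^{k+1})$ satisfying Assumptions~\ref{ass:PI}
and~\ref{ass:Q}, such that for suitable $z_n\to\infty$ and $u_n\in\R$,
\begin{equation}\label{eq:limit}
U(x,z_n+z)-u_n\longrightarrow G(|x|)
\qquad\text{in }C^1_{\rm loc}\big((\R^k\setminus\{0\})\times\R\big).
\end{equation}
\end{proposition}

Appendix~\ref{app:U} gives the construction. The following picture motivates
it and is not used in the proofs. Each terrace is drained by a thin channel
along the axis $x=0$. Near the axis, the radial part of the overdamped
dynamics is a Bessel process of dimension $2\beta<2$, so it finds the channel
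however thin it is. A Hamiltonian trajectory swings past the axis and must
first lose energy, as in Kramers' low-friction regime \cite{Kramers}. Orbits
of size $r$ carry mass $r^{2\beta}$, and their energy diffuses at rate
$\gamma+\alpha/r^2$. For $\beta>0$ the product is smallest at
$r\asymp\sqrt{\alpha/\gamma}$, where it is of order
$\alpha^\beta\gamma^{1-\beta}$.

\subsection{Approximate first integrals}

First integrals of an incompressible drift bound its effect on a principal
eigenvalue \cite{BHN}. We need a semigroup version that tolerates a small
error. Its proof uses the logarithmic test of Donsker and Varadhan \cite{DV}.

\begin{lemma}[Slow decay from a test function]\label{lem:DV}
Let $\alpha\geq0$ and $\gamma>0$. Let $0\leq f\leq1$ be a nonzero Lipschitz
function whose support is bounded in $q$. For $\lambda\in(0,\frac12]$ and
$t\geq0$,
\[
\norm{S_t}_0+\frac{\norm f_1(\norm f_1+\lambda)}{\norm f^2}
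\geq\exp\Big(-t\,\frac{\cD(f)+2\log(1/\lambda)\norm{\Lh f}_1}{\norm f^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $\alpha>0$ and $g_t=S_tf+\lambda$. Then $\lambda\leq g_t\leq1+\lambda$, so
$|\log g_t|\leq\log(1/\lambda)$. For $t>0$ we have $f^2/g_t\in H^1(\pi)$ and
\[
\frac{\dd}{\dd t}\int f^2\log g_t\,\dd\pi=-\mathfrak a(g_t,f^2/g_t).
\]
For either gradient, $\nabla g_t\cdot\nabla(f^2/g_t)\leq|\nabla f|^2$. The
antisymmetric part of $-\mathfrak a(g_t,f^2/g_t)$ equals
\[
\ip{\nabla_q\log g_t}{\nabla_pf^2}-\ip{\nabla_p\log g_t}{\nabla_qf^2}
=-\ip{\Lh(f^2)}{\log g_t}.
\]
So the derivative is at least $-B$, where
$B=\cD(f)+2\log(1/\lambda)\norm{\Lh f}_1$. Since $g_0\geq f$, it follows that
$\int f^2\log(g_t/f)\,\dd\pi\geq-tB$. Jensen's inequality for the probability
measure $f^2\pi/\norm f^2$ gives
\[
\ip{f}{S_tf}+\lambda\norm f_1\geq\norm f^2e^{-tB/\norm f^2}.
\]
This inequality passes to $\alpha=0$ by weak convergence. To conclude, use
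$\ip f{S_tf}\leq\norm{S_t}_0\norm f^2+\norm f_1^2$.
\end{proof}

We build the test functions for the limiting potential $G$. On
$(\R^k\setminus\{0\})\times\R^k$ set
\[
E:=\exp\big(\theta G(r)+\theta|v|^2/2\big),\qquad
\pi_\perp:=e^{-G(r)-|v|^2/2}\,\dd x\,\dd v=E^{-\eta}\,\dd x\,\dd v.
\]
The Hamiltonian flow of $G$ conserves $E$. Given $0<r_0\leq1/4$, let
\[
r_1:=\begin{cases}2r_0,&\beta>0,\\ \sqrt{r_0},&\beta=0,\end{cases}
\qquad\Lambda:=\log\frac{r_1}{r_0},\qquad
\varphi(E):=\min\Big\{1,\frac{(\log(E/r_0))_+}{\Lambda}\Big\}.
\]
Note that $2r_0\leq r_1\leq1/2$. With $\zeta$ as in the proof of
Lemma~\ref{lem:split} and $0<b\leq r_0/2$, define
\[
f_b(x,v):=\varphi(E)\,\big(1-\zeta(r/b)\big).
\]

\begin{lemma}[Energy test functions]\label{lem:test}
Let $\ell=\log(1/b)$. Put $\ell_k=\ell$ if $k=2$ and $\ell_k=1$ if $k\geq3$.
With norms, $\cD$ and $\Lh$ taken for $\pi_\perp$ and $G$, we have
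$\norm{f_b}_1\leq C\norm{f_b}^2$ and
\begin{align}
\frac{\norm{\Lh f_b}_1}{\norm{f_b}^2}&\leq e_b:=Cb^{k-1}\ell^{(k-1)/2}r_0^{2\beta-k},
\label{eq:leak}\\
\frac{\cD(f_b)}{\norm{f_b}^2}&\leq
C\frac{r_0^{2\beta}}{\Lambda^2}\Big(\gamma+\frac{\alpha\ell_k}{r_0^2}\Big)
+\frac\alpha b\,e_b.\label{eq:diss}
\end{align}
The constants do not depend on $\alpha,\gamma,r_0,b$.
\end{lemma}

\begin{proof}
On $\{r\leq1\}$, which contains $\{E\leq1\}$, we have
$E=re^{\theta|v|^2/2}$. Change variables from $r$ to $E$ at fixed $v$, and
integrate out the direction of $x$. There $\pi_\perp$ becomes a constant
multiple of
\begin{equation}\label{eq:cov}
E^{2\beta-1}e^{-k\theta|v|^2/2}\,\dd E\,\dd v,\qquad 0<E\leq e^{\theta|v|^2/2}.
\end{equation}
Since $2\beta<k$ and $G$ grows linearly, $\pi_\perp(E\geq1)<\infty$. Hence
$\norm{f_b}_1\leq\pi_\perp(E\geq r_0)\leq C\Lambda$. On the set
$\{r_1\leq E\leq1,\ \theta|v|^2\leq1\}$ we have $r\geq r_0\geq2b$, so $f_b=1$.
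Hence $\norm{f_b}^2\geq c\Lambda$. This proves the first claim.

The gradient of $\varphi(E)$ is supported in $\{r_0\leq E\leq r_1\}$, where
\[
|\nabla_v\varphi(E)|=\frac{\theta|v|}\Lambda,\qquad
|\nabla_x\varphi(E)|=\frac{e^{\theta|v|^2/2}}{\Lambda E}.
\]
On this set $r\geq b$ forces $\theta|v|^2\leq2\ell$. By \eqref{eq:cov}, these
gradients contribute to $\cD(f_b)$ at most
\[
\frac{C\gamma}{\Lambda^2}\int_{r_0}^{r_1}E^{2\beta-1}\dd E
+\frac{C\alpha}{\Lambda^2}\int_{r_0}^{r_1}E^{2\beta-3}\dd E
\int_{\theta|v|^2\leq2\ell}e^{-(k-2)\theta|v|^2/2}\dd v
\leq C\frac{r_0^{2\beta}}{\Lambda}\Big(\gamma+\frac{\alpha\ell_k}{r_0^2}\Big).
\]

It remains to treat the cutoff in $r$. Let
$A_b=\{b\leq r\leq2b,\ E\geq r_0\}$. On this set $|v|\geq\varrho$, where
$\varrho^2=2\eta\log(r_0/r)\leq2\eta\ell$. We use
\[
\int_{|v|\geq\varrho}(1+|v|)e^{-|v|^2/2}\,\dd v\leq C(1+\varrho)^{k-1}e^{-\varrho^2/2},
\qquad r^{-\eta}e^{-\varrho^2/2}=r_0^{2\beta-k},
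\]
and obtain
$\int_{A_b}(1+|v|)\,\dd\pi_\perp\leq Cb^k\ell^{(k-1)/2}r_0^{2\beta-k}$. The
remaining part of $\nabla_xf_b$ is bounded by $b^{-1}\mathbf 1_{A_b}$. Since
$\Lh E=0$, we also have $|\Lh f_b|\leq b^{-1}|v|\mathbf 1_{A_b}$. Dividing by
$\norm{f_b}^2\geq c\Lambda\geq c\log2$ proves
\eqref{eq:leak}--\eqref{eq:diss}.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Take $U$ from Proposition~\ref{prop:U} and apply Lemma~\ref{lem:DV} to
\[
f(q,p)=f_b(x,v)\,\zeta(r/A)\,\zeta(|z-z_n|/A),\qquad A\geq1.
\]
First let $n\to\infty$. Then $\norm f_1\to0$. The ratios of $\norm f_1$,
$\cD(f)$ and $\norm{\Lh f}_1$ to $\norm f^2$ do not depend on the
normalization of $\pi$. By \eqref{eq:limit}, they converge to the same ratios
for the potential $G(|x|)$.

Next let $A\to\infty$. The two new cutoffs have derivatives $O(1/A)$, and
$\int_{r\geq b}(1+|v|)\,\dd\pi_\perp<\infty$. So the ratios converge to those
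of $f_b$ under $\pi_\perp$, except that the two $L^1$ ratios gain the factor
$\int_0^\infty\zeta/\int_0^\infty\zeta^2=9/8$. Lemma~\ref{lem:test} therefore
gives
\begin{equation}\label{eq:master}
\norm{S_t}_0+C\lambda\geq\exp\Big\{-t\Big[
C\frac{r_0^{2\beta}}{\Lambda^2}\Big(\gamma+\frac{\alpha\ell_k}{r_0^2}\Big)
+\Big(\frac\alpha b+3\log\frac1\lambda\Big)e_b\Big]\Big\}
\end{equation}
for all $\alpha\geq0$, $\gamma>0$ and all admissible $r_0,b,\lambda$.

\emph{Part (i).} If $k\geq3$, then $e_b/b\to0$ as $b\to0$. Letting $b\to0$
and then $\lambda\to0$ gives
\begin{equation}\label{eq:k3}
\norm{S_t}_0\geq\exp\Big\{-Ct\,\frac{r_0^{2\beta}}{\Lambda^2}
\Big(\gamma+\frac\alpha{r_0^2}\Big)\Big\}.
\end{equation}
Choose $r_0=\frac14\sqrt{\alpha/\gamma}$. Then
$r_0^{2\beta}\Lambda^{-2}\leq CR^{-2}$, which proves
$\norm{S_t}_0\geq e^{-C\gamma t/R^2}$. When $\gamma\leq R$ this yields
$1/\trel\leq C\gamma/R^2\leq C\nu_\beta$.

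When $\gamma>R\geq1$, we use the usual overdamped corrector; compare
\cite[Theorem~26]{EL}. Fix a nonzero $u\in C_c^\infty(\R^d)$ and set
$f=u-\mu(u)+\gamma^{-1}p\cdot\nabla u$. Then $f\in D(\mathcal L)$ is centered,
$\norm f^2\geq\Var_\mu(u)>0$, and
\[
\mathcal Lf=\alpha(\Delta_q-\nabla U\cdot\nabla_q)f+\gamma^{-1}\Lh(p\cdot\nabla u).
\]
Thus $\norm{\mathcal Lf}\leq C(\alpha+\gamma^{-1})\norm f$. Since
$\norm{S_tf}\geq\norm f-t\norm{\mathcal Lf}$, we get
$1/\trel\leq C(\alpha+\gamma^{-1})\leq C\nu_\beta$. The upper bound on $\trel$
is Theorem~\ref{thm:rate}.

\emph{Part (ii).} Fix $\lambda$ so that the term $C\lambda$ in
\eqref{eq:master} is at most $1/4$. Take $b=\alpha$, so that
$\ell=\log(1/\alpha)$ and $e_b=C\alpha\sqrt\ell\,r_0^{2\beta-2}$. Choose
$r_0=\sqrt{\alpha\ell}$ if $\beta>0$ and $r_0=\alpha^{1/4}$ if $\beta=0$. These
choices are admissible for small $\alpha$. The square bracket in
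\eqref{eq:master} is then at most $C_\gamma(\alpha\ell)^\beta$ or
$C_\gamma\ell^{-2}$, respectively. Since $e^{-1}+1/4<1$, the claim follows.

\emph{Part (iii).} Put $\alpha=0$ in \eqref{eq:master}. Let $b\to0$, then
$\lambda\to0$, and then $r_0\to0$.
\end{proof}

\subsection{Optimal choice of \texorpdfstring{$\gamma$}{gamma}}

The kinetic term in \eqref{eq:source} is largest at a friction that does not
depend on $\alpha$. On our examples the best friction diverges as
$\alpha\to0$.

\begin{corollary}[Friction tuning]\label{cor:friction}
For the potentials of Theorem~\ref{thm:example}(i), as $\alpha\to0$,
\[
\inf_{\gamma>0}\trel(\alpha,\gamma)\asymp\trel(\alpha,\gamma_\alpha)\asymp\gamma_\alpha,
\qquad
\gamma_\alpha:=\begin{cases}\alpha^{-\beta/(2-\beta)},&\beta>0,\\
\log(1/\alpha),&\beta=0.\end{cases}
\]
Every friction that attains this order is comparable to $\gamma_\alpha$.
\end{corollary}

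\begin{proof}
Note that $\alpha\gamma_\alpha\to0$. For $\gamma\leq e\alpha$,
inequality \eqref{eq:k3} with $r_0=1/4$ gives $1/\trel\leq C\alpha$. For
$\gamma\geq e\alpha$, Theorem~\ref{thm:example}(i) gives
$1/\trel\asymp\alpha+\min\{\gamma/R^2,1/\gamma\}$. On this range $\gamma/R^2$
increases with $\gamma$. At $\gamma=\sigma\gamma_\alpha$, with $\sigma>0$
fixed, it equals $(1+o(1))\sigma^{1-\beta}/\gamma_\alpha$. Hence the minimum
is $O(1/\gamma_\alpha)$, and it has this order exactly when
$\gamma\asymp\gamma_\alpha$.
\end{proof}

\section{Conclusion}\label{sec:end}

For potentials with quadratic Hessian growth and $\beta\geq0$, the fixed
curvature scale of \cite{LWWZ} has to be replaced by a power or a logarithm
of $\gamma/\alpha$. With that change the rate holds for the whole class. When
$\delta/(2\theta)$ is a positive integer, one potential attains it for all
$\alpha\leq\gamma$.

Three points are not settled here. For $\delta=0$ and $\beta>0$, our two
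bounds differ by the factor $\log^\beta(1/\alpha)$. When $\delta/(2\theta)$ is
not an integer, or when $d<3+\delta/(2\theta)$, we do not know whether $\beta$
is the best exponent. We have also not tracked how the constants depend on
$m$ and $d$.

\appendix

\section{Weighted Hardy and Poincar\'e Estimates}\label{app:PI}

We use the notation \eqref{eq:W}. The exponent $\beta$ enters the decay
estimate only through the next lemma. Its proof uses vector fields that
interpolate between $\nabla U$, as in \cite[Lemma~A.2]{LWWZ}, and
$\nabla U/|\nabla U|^2$, as in the Lyapunov function of \cite{HM}.

\begin{lemma}[Truncated Hardy inequality]\label{lem:Hardy}
There are $T_0\geq2$ and $C$, independent of $\varepsilon$, such that for all
$T\geq T_0$ and real $f\in H^1(\mu)$,
\[
\int\min\{\Theta,T\}^2f^2\,\dd\mu\leq C\norm f^2+CT^2\int W|\nabla f|^2\,\dd\mu.
\]
\end{lemma}

\begin{proof}
We construct a locally Lipschitz field $X$ such that, almost everywhere,
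\begin{equation}\label{eq:X}
V:=\nabla^*X+C_0\geq c\min\{\Theta,T\}^2,\qquad |X|^2\leq CT^2WV,
\end{equation}
with positive constants independent of $T$ and $\varepsilon$. This is enough.
Indeed, for $f\in C_c^\infty$,
\[
\int Vf^2\dd\mu=C_0\norm f^2+2\int fX\cdot\nabla f\,\dd\mu
\leq C_0\norm f^2+\frac12\int Vf^2\dd\mu+2CT^2\int W|\nabla f|^2\dd\mu,
\]
and $C_c^\infty$ is dense in $H^1(\mu)$.

Put $s=2-2\beta$, so that $\theta s=1-\delta/2$, and put $y=\Theta/T$. Take
$X=\rho(y)\nabla U$, where $\rho$ is continuous, piecewise $C^1$, and
satisfies $0\leq-y\rho'\leq2\rho$. Assumption~\ref{ass:Q} gives
\begin{align}
\nabla^*X&=\rho\,(|\nabla U|^2-\Delta U)
-y\rho'\,\frac{\nabla U^\top\nabla^2U\,\nabla U}{\Theta^2}\notag\\
&\geq\theta\Theta^2(s\rho+y\rho')-4M\Theta^{3/2}\rho.\label{eq:divX}
\end{align}
At a corner of $\rho$ either one-sided derivative may be used, because
$\nabla\Theta=0$ almost everywhere on a level set of $\Theta$.

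\emph{The case $\beta<0$.} Here $s>2$ and $R=1$. Let
$\rho=(1+\sqrt y)^{-4}$, which is comparable to $\min\{1,y^{-2}\}$. By
\eqref{eq:divX}, $V\geq c\rho\Theta^2$ for a suitable $C_0$. Moreover
$|X|^2\leq C\rho V$ and $\rho\leq2T^2w$. This proves \eqref{eq:X}.

\emph{The case $\beta\geq0$.} Now $0<s\leq2$. Require
$\theta s\sqrt{T_0}\geq8M$. The function $\rho_0=(1+\sqrt y)^{-2s}$ satisfies
\[
\tfrac1{16}\min\{1,y^{-s}\}\leq\rho_0\leq\min\{1,y^{-s}\},\qquad
s\rho_0+y\rho_0'=\frac{s\rho_0}{1+\sqrt y}.
\]
Let $y_1=\varepsilon^{-1/2}$ and $s_0=\min\{2\beta,s\}$. Define $\psi=1$ on
$(0,1]$ and
\[
y\psi'(y)=\frac s4\Big(y^{-s_0}+(y/y_1)^{2\beta}\Big)\qquad(1\leq y\leq y_1).
\]
If $\beta>0$ then $\psi\leq C$. If $\beta=0$ then $\psi=1+\log y$ on
$[1,y_1]$. In both cases
\begin{equation}\label{eq:psi}
\psi(y_1)^2y_1^{2\beta}\leq CR^2,\qquad
\psi(y)^2y^{s_0-s}\leq C\quad(1\leq y\leq y_1).
\end{equation}
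Set $\rho=\psi\rho_0$ on $(0,y_1]$ and $\rho=\rho(y_1)$ afterwards. On
$[1,y_1]$ we have $0\leq y\psi'/\psi\leq s/2\leq-y\rho_0'/\rho_0\leq s$, so
$0\leq-y\rho'\leq2\rho$ everywhere. We check \eqref{eq:X} in three regions.

If $y\leq1$, then \eqref{eq:divX} gives
$\nabla^*X\geq\theta s\Theta^2/32-4M\Theta^{3/2}$. Choose $C_0$ so that
$V\geq c\Theta^2$. Then $|X|^2\leq CV$, while $T^2w\geq1/2$.

If $1<y<y_1$, the choice of $T_0$ gives
$\theta s\Theta^2/(1+\sqrt y)\geq4M\Theta^{3/2}$. Therefore
\[
V\geq\theta\Theta^2\rho_0\,y\psi'\geq cT^2y^{2\beta-s_0}\geq cT^2.
\]
Keeping each of the two terms of $y\psi'$ in turn and using \eqref{eq:psi},
\[
\frac{|X|^2}V\leq\frac{C\psi^2y^{-s}}{y\psi'}
\leq C\min\Big\{1,\frac{R^2}{y^2}\Big\}\leq CT^2w.
\]

If $y\geq y_1$, then
$V\geq\frac12\theta s\Theta^2\rho(y_1)\geq cT^2y_1^{2\beta}\geq cT^2$, and
\[
|X|^2/V\leq C\rho(y_1)\leq C\varepsilon\,\psi(y_1)y_1^{2\beta}\leq C\varepsilon R^2.
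\qedhere
\]
\end{proof}

The coefficient of $\norm f^2$ in Lemma~\ref{lem:Hardy} does not grow with
$T$. A logarithmic cutoff therefore removes that term, with no use of
compactness.

\begin{proof}[Proof of Proposition~\ref{prop:WPI}]
Let $f$ be real and centered. Put $I=\int\min\{\Theta,T\}^2f^2\,\dd\mu$ and
\[
\chi=\min\big\{1,(2-2\log\Theta/\log T)_+\big\}.
\]
Since $\chi=1$ on $\{\Theta\leq\sqrt T\}$, we have
$\norm{(1-\chi)f}^2\leq I/T$. The function $\chi$ is supported in
$\{\Theta\leq T\}$, where $W\geq1/(2T^2)$ and
$|\nabla\chi|\leq2L_*\Theta/\log T$. Assumption~\ref{ass:PI}, applied to
$\chi f$, gives
\[
\norm f^2\leq2\Var_\mu(\chi f)+\frac{2I}T
\leq\frac{8T^2}m\int W|\nabla f|^2\,\dd\mu
+\Big(\frac{16L_*^2}{m\log^2T}+\frac2T\Big)I.
\]
Insert Lemma~\ref{lem:Hardy}, and fix $T$ so large that the coefficient of
$\norm f^2$ on the right is at most $1/2$. This $T$ does not depend on
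$\varepsilon$.
\end{proof}

\section{Construction of the Potential}\label{app:U}

We prove Proposition~\ref{prop:U}. Recall that $\eta=1/\theta$ and
$\delta/2=(k-2)\theta$. Put $\iota=(2-\delta)/8$.

\paragraph{The radial profile.}
Choose a smooth, positive, nonincreasing function $\vartheta$ on $\R$ with
$\vartheta=1$ on $(-\infty,0]$, $\vartheta(t)=e^{-t}$ for large $t$, and
$\theta|\vartheta'|\leq\iota$. Set
\[
\omega(t)=t\,\vartheta(\log t),\qquad G(t)=\int_1^t\frac{\eta}{\omega(u)}\,\dd u,
\qquad c_0=\frac{\eta}{2\sup\omega}.
\]
Then $\omega'\leq1$, $\omega(t)=t$ for $t\leq1$, and $\omega(t)=1$ for large
$t$. So $G$ has the required form, and $0<c_0\leq\eta/2$. Let
$K=2\sup_{t\geq1}G'(t)$ and define the increasing function
\[
\mathcal E(t):=\iota\min\{t^2,\sqrt K\,t^{3/2}\}.
\]

\paragraph{One terrace with its channel.}
Fix $0<a<1$ and $Z\geq1$. For $0<\tau<a$, let $\omega_\tau$ be smooth on $\R$
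and equal to $\omega$ on $[\tau,\infty)$, with $\tau/2\leq\omega_\tau\leq\tau$
and $0\leq\omega_\tau'\leq1$ on $(-\infty,\tau]$. Let $G_\tau$ be the primitive
of $\eta/\omega_\tau$ that equals $G$ on $[\tau,\infty)$. Define
\[
\Psi(x,z)=\sqrt{r^2+a^2}-3a+\frac{az}Z,\qquad P=G_\tau(\Psi).
\]
Then $P$ is smooth on $\R^{k+1}$, with $x\cdot\nabla_xP\geq0$ and
$\partial_zP\geq0$.

\begin{lemma}[Estimates on a terrace]\label{lem:block}
If $\tau$ is small enough, then on $\{|z|\leq Z\}$,
\begin{equation}\label{eq:block}
|\nabla P|\geq c_0,\qquad\nabla^2P\succeq-\theta|\nabla P|^2\Id,\qquad
\Delta P\leq\tfrac\delta2|\nabla P|^2+\mathcal E(|\nabla P|).
\end{equation}
\end{lemma}

\begin{proof}
Since $G_\tau''=-\theta\omega_\tau'(G_\tau')^2$,
\begin{equation}\label{eq:HessP}
\nabla^2P=-\theta\omega_\tau'(\Psi)\,\nabla P\otimes\nabla P+G_\tau'(\Psi)\nabla^2\Psi.
\end{equation}
The Hessian bound follows, because $\Psi$ is convex and $\omega_\tau'\leq1$.
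Write $\varrho=\sqrt{r^2+a^2}$ and $y=a/\varrho$. Then
\[
\Delta\Psi=\frac{k-1+y^2}\varrho,\qquad|\nabla\Psi|^2=1-y^2+\frac{a^2}{Z^2},
\qquad\Psi\leq\varrho(1-2y).
\]

Suppose $\Psi\geq\tau$. Then $y<1/2$, so $|\nabla\Psi|\geq1/2$ and
$|\nabla P|\geq c_0$. Moreover
\[
\Psi\Delta\Psi\leq(1-2y)(k-1+y^2)\leq(k-1)(1-y^2)\leq(k-1)|\nabla\Psi|^2,
\]
where the middle step uses $ky\leq2(k-1)$. Take the trace of
\eqref{eq:HessP} and use $G'=\theta\omega(G')^2$. This gives
\[
\Delta P\leq\theta\Big[(k-1)\frac{\omega(\Psi)}\Psi-\omega'(\Psi)\Big]|\nabla P|^2
\leq\Big[\frac\delta2+\theta|\vartheta'(\log\Psi)|\Big]|\nabla P|^2.
\]
The term with $\vartheta'$ vanishes unless $\Psi\geq1$, and there
$|\nabla P|\leq K$. It is therefore at most $\mathcal E(|\nabla P|)$.

Suppose $\Psi<\tau$. Then $\omega_\tau'(\Psi)\geq0$, and
\[
|\nabla P|\geq\frac aZG_\tau'(\Psi)\geq\frac{\eta a}{Z\tau},\qquad
\Delta P\leq\frac kaG_\tau'(\Psi)\leq\frac{kZ}{a^2}|\nabla P|.
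\]
Since $\mathcal E$ is superlinear, \eqref{eq:block} holds for small $\tau$.
\end{proof}

\paragraph{Ramps of bounded length.}
The terraces will be joined across steep slopes in $z$. The function
$\Phi(u)=\int_0^u\dd t/\mathcal E\big(\sqrt{c_0^2+t^2}\big)$ is bounded.
Replace its integrand by a smooth function lying between it and twice it, and
put $Z_*=2\sup\Phi$ for the new $\Phi$.

Given any $B>0$, let $\Phi(\Gamma')$ move smoothly and monotonically between
$0$ and $\Phi(B)$ over an interval of length $Z_*$. We can do this with slope
at most $1$ in absolute value, and with $\Gamma'$ constant near both ends.
Then $\Gamma'$ moves between $0$ and $B$, and
\begin{equation}\label{eq:ramp}
|\Gamma''|\leq\mathcal E\Big(\sqrt{c_0^2+(\Gamma')^2}\Big).
\end{equation}
The length $Z_*$ does not depend on $B$.

\paragraph{Assembly.}
Let $Z_n=Z_*+n+1$ and $I_0=[0,Z_0]$. Partition the rest of $[0,\infty)$ into
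consecutive intervals $J_0,I_1,J_1,I_2,\dots$, where $|J_n|=1$ and
$I_n=[z_n-Z_n,z_n+Z_n]$. For $n\geq1$, let $P_n$ be the function of
Lemma~\ref{lem:block} with $a=2^{-n}$ and $Z=Z_n$, translated by $z_n$. Let
$P_0=\eta\sqrt{1+r^2}$, which satisfies \eqref{eq:block} for large $r$.

Define $\bar P=P_n$ for $z\in I_n$. On $J_n$, let
$\bar P=(1-\chi_n(z))P_n+\chi_n(z)P_{n+1}$, where $\chi_n$ rises smoothly from
$0$ to $1$ in the interior of $J_n$. Each $P_j-\eta r$ is bounded on
$\R^k\times J_n$. Hence the first and second derivatives of $\bar P$ are
bounded there by some $C_n$.

Now choose large numbers $B_n$. Let $\Gamma(0)=0$ and $\Gamma'=B_n$ on $J_n$.
Let $\Gamma'$ fall to $0$ on both sides of $J_n$ along the ramps above, and let
it vanish elsewhere. Set
\[
U(x,z)=\bar P(x,|z|)+\Gamma(|z|).
\]
This function is smooth, because it does not depend on $z$ near $z=0$.

We claim that, if the $B_n$ are large enough, then outside a compact set
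\begin{equation}\label{eq:final}
\begin{gathered}
|\nabla U|\geq c_0,\qquad
\nabla^2U\succeq-\big(\theta|\nabla U|^2+\mathcal E(|\nabla U|)\big)\Id,\\
\Delta U\leq\tfrac\delta2|\nabla U|^2+2\mathcal E(|\nabla U|).
\end{gathered}
\end{equation}
By symmetry take $z\geq0$. For $z\in I_n$, both $\partial_zP_n$ and $\Gamma'$
are nonnegative, so $|\nabla U|^2\geq|\nabla P_n|^2+(\Gamma')^2$. Then
\eqref{eq:final} follows from \eqref{eq:block} and \eqref{eq:ramp}. For
$z\in J_n$ we have $\partial_zU\geq B_n-C_n$ and $|\nabla^2U|\leq C_n$, so
\eqref{eq:final} holds once $B_n$ is large. The same observations give
$q\cdot\nabla U\geq0$ everywhere, and hence $U\geq U(0)$.

The function $e^{-\bar P}$ is integrable on
$\R^k\times(I_{n+1}\cup J_{n+1})$, and $\Gamma\geq B_n$ there. Enlarging the
$B_n$ therefore makes $e^{-U}$ integrable.

\paragraph{Verification of the hypotheses.}
Assumption~\ref{ass:Q} follows from \eqref{eq:final}, with $M$ large enough to
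cover the compact set. Also, \eqref{eq:final} gives
$\Delta U\leq(1-2\iota)|\nabla U|^2$. So
$\mathcal W=e^{\iota(U-U(0))}\geq1$ satisfies, outside a ball,
\[
(\Delta-\nabla U\cdot\nabla)\mathcal W
=\iota\big(\Delta U-(1-\iota)|\nabla U|^2\big)\mathcal W\leq-\iota^2c_0^2\,\mathcal W.
\]
By \cite[Theorem~1.4]{BBCG}, such a Lyapunov function implies a Poincar\'e
inequality. Its constant depends only on $\iota c_0$, on a bound for
$(\Delta-\nabla U\cdot\nabla+\iota^2c_0^2)\mathcal W$ in the ball, and on the
Poincar\'e constant of $\mu$ restricted to the ball. This gives
Assumption~\ref{ass:PI}.

Finally, $\Gamma$ is constant on $|z-z_n|\leq n+1$; call its value $u_n$. On
compact subsets of $\{x\neq0\}$, the function $\Psi$ of the $n$th terrace
converges to $r$ in $C^1$, and it eventually exceeds $\tau$. This proves
\eqref{eq:limit} and completes the proof of Proposition~\ref{prop:U}. \qed

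\begin{remark}[Restoring compactness]\label{rem:compact}
Let $U_\sigma=U+\sigma|q|^2/2$ with $\sigma>0$ small. Since
$q\cdot\nabla U\geq0$, we have
$|\nabla U_\sigma|^2\geq|\nabla U|^2+\sigma^2|q|^2$. The verification above
then gives Assumptions~\ref{ass:PI} and~\ref{ass:Q} for $U_\sigma$, with
constants independent of $\sigma$.

The Laplacian bound gives $\norm{f\nabla U_\sigma}\leq C\norm f_{H^1}$ by
integration by parts, and $|\nabla U_\sigma|\to\infty$. So the embedding
$H^1\hookrightarrow L^2$ is compact, as in \cite[Remark~2.6]{LWWZ}. For each
fixed test function used in Section~\ref{sec:lower}, the integrals converge as
$\sigma\to0$. Hence the lower bounds on $\trel$ in Theorem~\ref{thm:example}
also hold for $\liminf_{\sigma\to0}\trel$. Assuming a compact embedding
therefore does not improve Theorem~\ref{thm:rate}.
\end{remark}

\end{document}
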